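# Unbiased Regression Adjustment with Future Observations in Response-Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out regression adjustment is exactly unbiased under simple random assignment, but not when assignment probabilities respond to earlier data. The standard remedy trains each unit's adjustment on earlier units only. This article shows that later units can also be used. We consider two-arm experiments with fixed potential outcomes, logged assignment probabilities, and known positive lower bounds on those probabilities. The assignment rule is otherwise unknown. Training any learner on the past and on an inverse-probability thinning of the future gives an exactly unbiased estimator of the average treatment effect. Its variance obeys a sharp finite-sample bound that requires no stability of the learner or the rule. Conversely, every estimator that is unbiased under all such rules has this form. In a linear working model with small maximum leverage $\kappa$ and a noise level $\sigma$ between a fixed power of $\kappa$ and one, the worst-case excess variance has optimal order $\sigma^2\kappa\log(1/\kappa)/n$. Estimators trained only on the past incur at least $\kappa/n$ in the worst case.

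## 1. Introduction

Many experiments revise their assignment probabilities while they run. Clinical trials shift patients toward promising treatments, online platforms use bandit algorithms, and field experiments update their allocation between waves. As in conventional trials, researchers would like to use covariates to gain precision without introducing bias.

For simple random assignment, Abadie, Ghadiri, Jadbabaie, and JafariNodeh (2025) achieve this with a leave-one-out regression-adjusted Horvitz–Thompson estimator, LOORA-HT. Each outcome is adjusted by a prediction fitted on all other units. That prediction is independent of the unit's own assignment, so the estimator is exactly unbiased.

Adaptivity destroys this independence, because a unit's assignment influences the assignments that follow it. The resulting bias need not vanish in large samples. The literature therefore relies on *predictable* adjustments, which are fitted on earlier units only. This restriction has a cost. The first unit from a site, for example, cannot be adjusted for the site effect, however many units from that site arrive later.

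This article removes the restriction. Suppose that each treatment always has probability at least $m$. The experiment then behaves as if some of its assignments had been forced in advance, independently of everything else. The analyst can recover such a set of units after the experiment by rejection sampling. We call them the *replay sample*. We train the adjustment for each unit on its past and on the rest of the replay sample, and we establish four results.

First, the estimator is exactly unbiased for every learner and every assignment rule that respects the lower bound. If a fraction $\rho<1$ of the forced assignments is used and the result is averaged over replays, the variance is at most $1/(1-\rho)$ times the usual martingale expression. This constant is sharp (Theorem 1). Theorems 2 and 3 give confidence intervals.

Second, the construction is exhaustive. Every estimator that is unbiased under all such rules is a replay estimator. If outcomes may depend arbitrarily on earlier assignments, only predictable adjustments remain (Theorem 4).

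Third, we find the worst-case order of the cost of linear adjustment, in a working model with small leverage and noise no smaller than a power of the leverage. Replay attains this order. It contains a logarithmic factor that is absent under fair coin flips. Predictable estimators can be worse by an unbounded factor (Theorem 5).

Fourth, the lower bound $m$ limits how much of the future can be used. On an explicit family of populations, we compute the exact limiting minimax variance among estimators that are unbiased, with subexponential variance, under all the rules. Replay comes arbitrarily close to it (Theorem 6).

### 1.1. Related Work

Unbiased leave-one-out adjustment for non-adaptive designs is developed by Aronow and Middleton (2013), Wu and Gagnon-Bartsch (2018), and Abadie et al. (2025). Spiess (2025) shows that, under simple random assignment with a common probability, every unbiased estimator has a leave-one-out form. Theorem 4 extends that characterization to adaptive experiments.

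Predictable adjustment underlies van der Laan (2008) and Hadad et al. (2021). Recent design-based analyses include Chen, Ge, Qian, and Harshaw (2025), who optimize the design together with a linear adjustment, and Li and Zhao (2026). Saco (2026) imposes predictability explicitly and warns that ordinary cross-fitting can break the martingale structure. Li and Owen (2024) make cross-fitting valid in batched experiments by building the folds into the design. Our method leaves the design unchanged.

Several ingredients are borrowed. Rejection sampling of logged bandit data is the replay method of Li, Chu, Langford, and Wang (2011) and Dudík, Erhan, Langford, and Li (2012), who use it to evaluate policies. The coupling in Lemma 1 is the minorization argument of Nummelin (1978), applied retrospectively as in Mykland, Tierney, and Yu (1995). Goldenshluger and Zeevi (2013) fit regressions on deliberately forced samples. Sanguiao-Sande and Zhang (2021) average over sample splits to obtain design-unbiased survey estimators. To our knowledge, the use of replay to fit adjustments on later units is new, as are the variance bound, the characterization, and the lower bounds below.

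### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The covariate matrix $\mathbf X\in\mathbb R^{n\times k}$ has rows $\mathbf x_i^\top$. In results on linear adjustment it has full column rank, $\mathbf H=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$, and $\kappa=\max_i h_{ii}$ is the maximum leverage. Note that $k\le n\kappa$.

## 2. Finite Population Framework

Units $i\in[n]$ arrive in a fixed order. Their covariates and their potential outcomes $y_i^{(1)},y_i^{(0)}\in\mathbb R$ are fixed. The estimand is $\tau=n^{-1}\sum_i\tau_i$, where $\tau_i=y_i^{(1)}-y_i^{(0)}$.

An *assignment rule* computes $p_i\in(0,1)$ from the assignments and observed outcomes of earlier units. It then draws $d_i\sim\mathrm{Bernoulli}(p_i)$, and $y_i=y_i^{(d_i)}$ is observed. Let $q_i(1)=p_i$ and $q_i(0)=1-p_i$. The rule is *admissible* if
$$q_i(d)\ge m_i(d),\qquad d\in\{0,1\},\ i\in[n],$$
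where the *floors* $m_i(d)>0$ are known constants. They may vary with time and covariates. A *constant floor* means $m_i(d)=m$ for all $i$ and $d$. Simple random assignment is the case $m_i(0)+m_i(1)=1$.

The analyst knows all covariates and the data $\mathcal D=(p_i,d_i,y_i)_{i\le n}$, but need not know the rule. An estimator is *universally unbiased* if its mean is $\tau$ for every admissible rule and all potential outcomes.

Let $\mathcal H_i=((p_j,d_j,y_j)_{j<i},\,p_i)$ be the history before assignment $i$, and define
$$z_i=2d_i-1,\quad q_i=q_i(d_i),\quad s_i=\frac{z_i}{q_i},\quad w_i=\frac1{p_i(1-p_i)},\quad \mu_i=(1-p_i)y_i^{(1)}+p_iy_i^{(0)}.$$
A *benchmark* is a sequence $g$ in which $g_i$ is a function of $d_1,\dots,d_{i-1}$ and of all potential outcomes. Since $s_i(y_i-g_i)=\tau_i+s_i(\mu_i-g_i)$, the possibly infeasible estimator
$$\hat\tau(g)=\frac1n\sum_{i=1}^n s_i(y_i-g_i)$$
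has martingale error, and
$$\operatorname{Var}(\hat\tau(g))=\frac1{n^2}\sum_{i=1}^n\mathbb E\big[w_i(\mu_i-g_i)^2\big].\tag{1}$$
In particular, $\hat\tau(\mu)=\tau$. We call $\hat\tau(g)$ *predictable* if each $g_i$ is a function of $\mathcal H_i$ and the covariates. This class includes the usual sequential augmented inverse-probability-weighted estimators.

Ordinary leave-one-out adjustment can be inconsistent here. Let $y_i^{(1)}=1$ and $y_i^{(0)}=0$, and pair consecutive units. Assign the first member of each pair by a fair coin. Treat the second with probability $1-m$ if the first was treated, and with probability $m$ otherwise. Adjusting each outcome by the partner's outcome gives bias $-(1-2m)/2$ for every even $n$.

## 3. Regression Adjustment with Future Observations

This section defines the replay estimator, bounds its variance, and provides confidence intervals. All proofs are in the appendix.

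### 3.1. The Replay Estimator

Fix $\rho\in(0,1]$. Let $a_j(d)=\rho\,m_j(d)$ and $a_j=a_j(d_j)$.

> **Algorithm 1** (replay estimator)
>
> **Input:** data, floors, a learner, $\rho$, and a number of replays $B$.
>
> 1. For each $i\in[n]$, repeat the following $B$ times, with fresh randomness each time.
>    - Keep each unit $j\ne i$ independently with probability $a_j/q_j$. Let $\mathcal R_{-i}=\{(j,d_j,y_j):j\text{ is kept}\}$.
>    - Apply the learner to $(\mathcal H_i,\mathcal R_{-i})$ to obtain a prediction $f_i$ of $\mu_i$.
> 2. Let $\bar f_i$ be the average of the $B$ predictions for unit $i$.
> 3. Return $\hat\tau_{\mathrm R}=n^{-1}\sum_i s_i(y_i-\bar f_i)$.

The case $B=\infty$ means $\bar f_i=\mathbb E[f_i\mid\mathcal D]$. The learner may use all covariates and its own random seed. It does not receive the logged probabilities of later units. We assume only that $\mathbb E f_i^2<\infty$. Thinning affects the training data alone, and every unit enters the final sum. With $B=1$, the algorithm fits the learner $n$ times.

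LOORA-HT motivates the construction. For a fixed matrix $(c_{ij})$, the learner $f_i=\sum_{j\text{ kept}}c_{ij}y_j/(2a_j)$ with $B=\infty$ gives
$$\bar f_i=\sum_{j\ne i}c_{ij}\frac{y_j}{2q_j}.\tag{2}$$
With leave-one-out ridge weights and fair coins, this is LOORA-HT. Its linearity in inverse-probability-weighted outcomes is what allows it to extend to adaptive assignment. Algorithm 1 gives the same protection to nonlinear learners.

### 3.2. The Bias and Variance of the Replay Estimator

For a benchmark $g$, define the learner's error on a single replay,
$$D(g)=\sum_{i=1}^n\mathbb E\big[w_i(f_i-g_i)^2\big].$$

**Theorem 1.** *For every learner, $\hat\tau_{\mathrm R}$ is universally unbiased. If $\rho<1$, then for every admissible rule, all potential outcomes, and every benchmark $g$,*
$$\mathbb E\big(\hat\tau_{\mathrm R}-\hat\tau(g)\big)^2\le\Big(\frac1{1-\rho}+\frac1B\Big)\frac{D(g)}{n^2}.\tag{3}$$
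*In particular,*
$$\operatorname{Var}(\hat\tau_{\mathrm R})\le\Big(\frac1{1-\rho}+\frac1B\Big)\frac1{n^2}\sum_{i=1}^n\mathbb E\big[w_i(\mu_i-f_i)^2\big].\tag{4}$$
*For $B=\infty$, the constant $1/(1-\rho)$ cannot be replaced by a smaller function of $\rho$ alone.*

Inequality (4) is the counterpart of (1) for predictions that use the future. Inequality (3) shows that the factor $1/(1-\rho)$ need only multiply the estimation error. For a consistent learner there is no first-order loss.

By Lemma 1, the replay sample has exactly the distribution of a non-adaptive experiment in which unit $j$ is observed under treatment $d$ with probability $a_j(d)$, independently across units. Guarantees for a learner under simple random assignment therefore apply, whatever the rule and the arrival order. Linear regression is an example. Let
$$g_i^{\mathrm{LS}}=(1-p_i)(\mathbf H\mathbf y^{(1)})_i+p_i(\mathbf H\mathbf y^{(0)})_i.$$
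The estimator $\hat\tau(g^{\mathrm{LS}})$ uses the population least-squares fit in each arm, as does the large-sample approximation in Lin (2013).

**Corollary 1.** *Suppose the floor is a constant $m$, and let $\rho=1/2$. For every $\eta\in(0,1]$ there is an explicit linear learner such that, for every $B\ge1$, every admissible rule, and all potential outcomes,*
$$n^2\,\mathbb E\big(\hat\tau_{\mathrm R}-\hat\tau(g^{\mathrm{LS}})\big)^2\le\frac6m\sum_{d=0}^1\Big(\eta\,\|(\mathbf I-\mathbf H)\mathbf y^{(d)}\|^2+e^{-\eta m/(2\kappa)}\|\mathbf H\mathbf y^{(d)}\|^2\Big).$$

With $\eta=\sqrt\kappa$, fixed $m$, and $\|\mathbf y^{(d)}\|^2=O(n)$, the two estimators are first-order equivalent whenever $\kappa\to0$. The explained part of the outcomes enters only through an exponentially small factor.

### 3.3. Asymptotic Normality and Confidence Intervals

Consider a sequence of experiments with fixed $\rho<1$, benchmarks $g$, and constants $v_n>0$. Let $\xi_i=s_i(\mu_i-g_i)$.

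**Assumption 1 (benchmark normality).** $v_n^{-1}\sum_iw_i(\mu_i-g_i)^2\to1$ in probability, and $v_n^{-1}\sum_i\mathbb E[\xi_i^2\mathbf 1\{\xi_i^2>\epsilon v_n\}]\to0$ for every $\epsilon>0$.

**Assumption 2 (consistency).** $D(g)=o(v_n)$.

Assumption 1 is the usual martingale condition. It involves the rule and the benchmark, but not the learner.

**Theorem 2.** *Under Assumptions 1 and 2, $n(\hat\tau_{\mathrm R}-\tau)/\sqrt{v_n}$ converges in distribution to $\mathcal N(0,1)$. Moreover, $\hat V=\sum_i\big(s_i(y_i-\bar f_i)-\hat\tau_{\mathrm R}\big)^2$ satisfies*
$$\frac{\hat V}{v_n+\sum_i(\tau_i-\tau)^2}\xrightarrow{p}1.$$

Normal intervals with standard error $\hat V^{1/2}/n$ are thus asymptotically conservative, and asymptotically exact under constant effects. The next interval needs neither assumption.

**Theorem 3.** *Let $\rho<1$ and $B=\infty$, and suppose that $|y_i-f_i|\le L$ always. Set*
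$$b=\frac{L}{(1-\rho)\min_{i,d}m_i(d)},\qquad Q=\sum_{i=1}^n\frac{\mathbb E[(y_i-f_i)^2\mid\mathcal D]}{q_i(q_i-a_i)}.$$
*For every fixed $\zeta\in(0,1/b)$ and every admissible rule, with probability at least $1-\alpha$,*
$$n|\hat\tau_{\mathrm R}-\tau|\le\frac{\log(2/\alpha)}{\zeta}+\frac{\zeta Q}{2(1-\zeta b)}.$$

## 4. Efficiency of Replay Adjustment

In this section, estimators are nonrandomized measurable functions of the data. The lower bounds also cover randomized estimators, because averaging over the extra randomness cannot increase variance.

### 4.1. The Class of Unbiased Estimators

**Theorem 4.**

*(a) Fix $\rho\in(0,1]$. An estimator is universally unbiased if and only if it equals $\hat\tau_{\mathrm R}$, with $B=\infty$, for some learner.*

*(b) Suppose instead that each $y_i^{(d)}$ may be any function of $d_1,\dots,d_{i-1}$, and that $\tau$ is evaluated along the realized path. Then $\mathbb E[\hat\tau-\tau]=0$ for all such outcomes and all admissible rules if and only if $\hat\tau$ is predictable.*

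*(c) Suppose outcomes are fixed but there are no floors, so that every rule with values in $(0,1)$ is admissible. Let $\hat\tau$ be universally unbiased. Suppose that, for each set of potential outcomes, $\operatorname{Var}(\hat\tau)/\sum_i\mathbb Ew_i$ is bounded over rules. Then $\hat\tau=n^{-1}\sum_is_i(y_i-\bar f_i)$, where, for some functions $c_i$ and $c_{ij}$,*
$$\bar f_i=c_i(\mathcal H_i)+\sum_{j>i}\frac{c_{ij}(\mathcal H_i,d_j,y_j)}{q_j}.$$

Part (b) concerns the carryover setting of Bojinov and Shephard (2019). It identifies arbitrary carryover, rather than adaptivity, as a condition that forces predictability. The variance requirement in part (c) is met by the unadjusted Horvitz–Thompson estimator. Without floors, any estimator that meets it must use the future additively, as in (2).

### 4.2. The Minimax Cost of Linear Adjustment

We continue to require unbiasedness for all potential outcomes. In the tradition of Godambe and Joshi (1965), we compare variances on average under a working model,
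$$y_i^{(d)}=\mathbf x_i^\top\boldsymbol\beta^{(d)}+\sigma\varepsilon_i^{(d)},\qquad\|\mathbf X\boldsymbol\beta^{(d)}\|^2\le n.$$
The pairs $(\varepsilon_i^{(1)},\varepsilon_i^{(0)})$ are independent across units, and each component has mean zero and variance at most one. The oracle benchmark is $g_i^\circ=\mathbf x_i^\top\big((1-p_i)\boldsymbol\beta^{(1)}+p_i\boldsymbol\beta^{(0)}\big)$. Define
$$\mathcal E(\hat\tau)=\sup\ n^2\,\mathbb E\big[\operatorname{Var}(\hat\tau)-\operatorname{Var}(\hat\tau(g^\circ))\big].$$
Variances are over assignments, and the expectation is over errors. The supremum is over coefficients, error distributions, and admissible rules.

**Theorem 5.** *Fix a constant floor $m\in(0,1/2)$ and $K\ge1$. There are $\kappa_0>0$ and $C<\infty$, depending only on $m$ and $K$, such that the following hold when $\kappa\le\kappa_0$ and $\kappa^K\le\sigma\le1$.*

*(a) For every $\mathbf X$ with maximum leverage $\kappa$, an explicit replay estimator, which does not use $\sigma$, satisfies*
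$$\mathcal E(\hat\tau_{\mathrm R})\le C\sigma^2n\kappa\log(1/\kappa).$$

*(b) Let $\mathbf X$ consist of indicators for $k$ groups of size $1/\kappa$, with the groups arriving in rotation. Every universally unbiased estimator satisfies*
$$\mathcal E(\hat\tau)\ge\tfrac1{12}\sigma^2n\kappa\log(1/\kappa).$$

*(c) For the same $\mathbf X$, every predictable estimator satisfies $\mathcal E(\hat\tau)\ge n\kappa$.*

On this scale, the oracle variance is of order $\sigma^2n$ at most. The excess of the replay estimator is $o(\sigma^2n)$ whenever $\kappa\to0$. A predictable estimator cannot guarantee this unless $\kappa/\sigma^2\to0$. The gain from using the future is thus largest when covariates are highly predictive.

For comparison, suppose the design is known to be fair coin flips. The variance formula in Theorem 1 of Abadie et al. (2025) then gives unregularized LOORA-HT an excess of $O(n\kappa)$. For the group design this is $O(k)$, their $k/n^2$ term. Part (b) with $\sigma=1$ shows that no universally unbiased estimator retains this order.

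### 4.3. How Much of the Future Can Be Used

Replay uses the past at the realized assignment probabilities, but uses the future only at the floor. One might hope to do better when the realized probabilities stay far above the floor. In general this is impossible.

**Theorem 6.** *Fix a constant floor $m\in(0,1/2)$ and $\gamma\in(0,1/2)$, and let*
$$\theta^*=\max\Big\{0,\frac{\gamma-m}{1/2-m}\Big\}.$$
*There are sets of potential outcomes $\mathcal C_n\subset[-1,1]^{2n}$ with the following properties. Let $R_n$ be $n$ times an estimator's maximum variance over $\mathcal C_n$ under fair coin flips.*

*(a) If the estimators are universally unbiased and their variance is at most $e^{o(n)}$, uniformly over $\mathcal C_n$ and admissible rules, then $\liminf R_n\ge\theta^*$.*

*(b) For every $\epsilon>0$, a replay estimator with a bounded learner and fixed $\rho<1$ has $\limsup R_n\le\theta^*+\epsilon$.*

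*(c) Predictable estimators have $\liminf R_n\ge2\gamma>\theta^*$. An ordinary leave-one-out estimator that is unbiased under fair coins has $R_n\to0$.*

In these populations, a fraction $\gamma$ of the treated outcomes determines all the others. When $\gamma>m$, the constant $\theta^*$ solves $\theta/2+(1-\theta)m=\gamma$. It marks the point in the experiment at which the observed past and the forced future first supply that fraction. The estimator in part (b) meets the condition in part (a), by (4).

## 5. Discussion

Table 1 compares the available approaches.

**Table 1.** Properties of estimators in adaptive experiments with floors.

| | Universally unbiased | Adjustment uses later units |
|---|:-:|:-:|
| Horvitz–Thompson | ✓ | – |
| Ordinary leave-one-out adjustment | ✗ | ✓ |
| Predictable adjustment | ✓ | ✗ |
| Replay adjustment | ✓ | ✓ |

The results give exploration floors a second role in design. Floors are usually imposed to keep inverse-probability weights bounded. They also determine how much data the analyst may treat as non-adaptive when fitting an adjustment.

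Three limitations apply. First, the lower bounds concern estimators that are unbiased under all admissible rules, and an analyst who knows the exact rule may do better. Second, Theorems 5(b), 5(c), and 6 use particular covariates or populations, so they establish worst-case limits. Third, Theorem 2 retains the usual requirement that the benchmark's conditional variance stabilize.

## 6. Conclusion

With fixed potential outcomes and known positive floors, exactly unbiased regression adjustment in an adaptive experiment can use later observations with any learner. Replay generates all universally unbiased estimators, satisfies a sharp variance bound, and attains the optimal worst-case order for linear adjustment in the setting of Theorem 5. The corresponding efficiency theory for a known assignment rule remains open.

## Appendix A. Probabilistic Tools

Apply the thinning step to all $n$ units. Define the label $\ell_j=d_j$ if unit $j$ is kept, and $\ell_j=*$ otherwise. Let $\bar a_j=a_j(0)+a_j(1)$.

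**Lemma 1.** *Let $u_1,\dots,u_n$ be independent and uniform on $(0,1)$. Under any admissible rule, the assignments and labels have the same joint law as*
$$d_j=\mathbf 1\{u_j\le p_j\},\qquad \ell_j=\begin{cases}1,&u_j\le a_j(1),\\0,&u_j>1-a_j(0),\\ *,&\text{otherwise.}\end{cases}$$

*Proof.* Admissibility gives $a_j(1)\le p_j\le1-a_j(0)$. In both constructions, the probability of a sequence $(d_j,\ell_j)_{j\le n}$ is a product over $j$. The $j$th factor is $a_j(d_j)$ if $\ell_j=d_j$, and $q_j(d_j)-a_j(d_j)$ if $\ell_j=*$. ∎

We use this coupling throughout. Each $\ell_j$ is a function of $u_j$ alone, and a kept unit contributes the triple $(j,\ell_j,y_j^{(\ell_j)})$. Hence $p_i$, $g_i$, and $f_i$ are measurable with respect to
$$\mathcal K_i=\sigma\big(u_1,\dots,u_{i-1},\ (\ell_j)_{j\ne i},\ \text{learner's seed}\big),$$
and $u_i$ is independent of $\mathcal K_i$.

**Lemma 2.** *Suppose that, for given potential outcomes, a statistic has the same mean under all admissible rules. If two admissible rules agree on the first $T$ units, then its conditional mean given $d_1,\dots,d_T$ is the same under both.*

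*Proof.* Fix a value of $(d_1,\dots,d_T)$. Consider the rule that follows the second rule after this value and the first rule after every other value. Its mean equals the mean under the first rule. The chosen value has positive probability, so the two conditional means agree. ∎

The next lemma is a version of the standard analysis of the randomized Kaczmarz method (Needell, 2010). Normalize $\mathbf X^\top\mathbf X=\mathbf I$, so that $\|\mathbf x_j\|^2\le\kappa$. Suppose each entry of a fixed vector $\mathbf y$ is observed independently with probability $a<1$. Give each observed unit an independent number of copies, distributed as a Poisson variable with mean $-\log(1-a)$ conditioned to be positive. Start from $\mathbf b=\mathbf 0$, process the copies in uniformly random order, and update
$$\mathbf b\leftarrow\mathbf b+(\eta/\kappa)\,\mathbf x_j(y_j-\mathbf x_j^\top\mathbf b).$$

**Lemma 3.** *For $\eta\in(0,1]$, the final iterate $\hat{\mathbf b}$ satisfies*
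$$\mathbb E\|\hat{\mathbf b}-\mathbf X^\top\mathbf y\|^2\le\eta\|(\mathbf I-\mathbf H)\mathbf y\|^2+e^{-\eta a/\kappa}\|\mathbf H\mathbf y\|^2.$$

*Proof.* Unconditionally, the numbers of copies are independent Poisson variables. The algorithm therefore processes $J$ independent uniform draws from $[n]$, where $J$ is Poisson with mean at least $na$.

Let $\boldsymbol\Delta=\mathbf b-\mathbf X^\top\mathbf y$, $\mathbf e=(\mathbf I-\mathbf H)\mathbf y$, and $\delta_j=\mathbf x_j^\top\boldsymbol\Delta$. After an update with unit $j$, the squared error is at most
$$\|\boldsymbol\Delta\|^2+(2\eta/\kappa)\delta_j(e_j-\delta_j)+(\eta^2/\kappa)(e_j-\delta_j)^2.$$
Since $\sum_j\delta_je_j=0$ and $\sum_j\delta_j^2=\|\boldsymbol\Delta\|^2$, its average over $j$ is at most
$$\Big(1-\frac{\eta}{n\kappa}\Big)\|\boldsymbol\Delta\|^2+\frac{\eta^2}{n\kappa}\|\mathbf e\|^2.$$
After $J$ steps, the mean squared error is at most $(1-\eta/(n\kappa))^J\|\mathbf H\mathbf y\|^2+\eta\|\mathbf e\|^2$. Averaging over $J$ proves the claim. ∎

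We also use the following consequence of convexity. Under a constant floor $m$,
$$w_i\big((1-p_i)x+p_ix'\big)^2\le\frac{x^2}{p_i}+\frac{x'^2}{1-p_i}\le\frac{x^2+x'^2}{m}.\tag{5}$$

## Appendix B. Main Proofs

### B.1. Proofs for Section 3

**Proof of Theorem 1.** Since $u_i$ is independent of $\mathcal K_i$,
$$\mathbb E[s_i\mid\mathcal K_i]=0,\qquad\mathbb E[s_iy_i\mid\mathcal K_i]=\tau_i,\qquad\mathbb E[s_i^2\mid\mathcal K_i]=w_i.\tag{6}$$
Thus $\mathbb E[s_i(y_i-f_i)]=\tau_i$ for each replay, which proves unbiasedness.

*Step 1: The case $B=\infty$.* The values $\mathbb E[f_i\mid\mathcal D]$ do not change if all units use one common vector of labels. Define
$$s_i'=\frac{z_i\mathbf 1\{\ell_i=*\}}{q_i-a_i},\qquad M=\sum_is_i'(g_i-f_i).$$
Given $\mathcal D$, the label $\ell_i$ is independent of $f_i$ and equals $*$ with probability $1-a_i/q_i$. Therefore
$$\mathbb E[M\mid\mathcal D]=\sum_is_i(g_i-\bar f_i)=n\big(\hat\tau_{\mathrm R}-\hat\tau(g)\big).$$

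Let $\mathcal G_i$ be generated by the seed, all $n$ labels, and $u_1,\dots,u_i$. Then $g_i-f_i$ is $\mathcal G_{i-1}$-measurable and $s_i'$ is $\mathcal G_i$-measurable. On $\{\ell_i=*\}$,
$$\mathbb P(d_i=d\mid\mathcal G_{i-1})=\frac{q_i(d)-a_i(d)}{1-\bar a_i}.\tag{7}$$
Hence $\mathbb E[s_i'\mid\mathcal G_{i-1}]=0$, and the summands of $M$ are martingale differences. Also,
$$\mathbb E[s_i'^2\mid\mathcal K_i]=\sum_{d=0}^1\frac1{q_i(d)-a_i(d)}\le\frac{w_i}{1-\rho}.$$
It follows that $\mathbb EM^2\le D(g)/(1-\rho)$. Conditional Jensen's inequality gives (3).

*Step 2: Finite $B$.* Given $\mathcal D$, the simulation errors $s_i(\bar f_i-\mathbb E[f_i\mid\mathcal D])$ are independent with mean zero. By (6), they add
$$\frac1B\sum_i\mathbb E\big[s_i^2\operatorname{Var}(f_i\mid\mathcal D)\big]\le\frac1B\sum_i\mathbb E\big[s_i^2(f_i-g_i)^2\big]=\frac{D(g)}B$$
to the second moment of $n(\hat\tau_{\mathrm R}-\hat\tau(g))$. This proves (3). Taking $g=\mu$ gives (4).

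*Step 3: Sharpness.* Take $m=1/2$ and all outcomes zero. Let $f_i=\prod_{j\ne i}z_j$ if all later units are kept, and $f_i=0$ otherwise. Put $S=\sum_{j=0}^{n-1}\rho^j$. Then $D(\mu)=4S$ and $n\hat\tau_{\mathrm R}=-2S\prod_jz_j$. Hence $n^2\operatorname{Var}(\hat\tau_{\mathrm R})/D(\mu)=S$, which tends to $1/(1-\rho)$. ∎

**Proof of Corollary 1.** Apply the algorithm of Lemma 3 to each arm of $\mathcal R_{-i}$, with $a=m/2$. Combine the two predictions with weights $1-p_i$ and $p_i$.

Let $\boldsymbol\Delta^{(d)}$ be the coefficient error when no unit is withheld from the replay sample. Labels are independent, so withholding unit $i$ has the same effect in distribution as conditioning on $\ell_i=*$. That event has probability $1-m\ge1/2$. By (5),
$$D(g^{\mathrm{LS}})\le\frac1m\sum_{d,i}\mathbb E\big[(\mathbf x_i^\top\boldsymbol\Delta^{(d)})^2\mid\ell_i=*\big]\le\frac2m\sum_d\mathbb E\|\boldsymbol\Delta^{(d)}\|^2.$$
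Now apply Lemma 3 and (3), whose constant is at most $3$. ∎

**Proof of Theorem 2.** Under Assumption 1, $\sum_i\xi_i/\sqrt{v_n}$ converges to $\mathcal N(0,1)$ and $\sum_i\xi_i^2/v_n\to1$ in probability (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23). The first claim follows from (3) and Assumption 2.

Let $T_n=\sum_i(\tau_i-\tau)^2$. The centered sum of squares of the numbers $\tau_i+\xi_i$ is
$$T_n+\sum_i\xi_i^2+2\sum_i(\tau_i-\tau)\xi_i-\frac1n\Big(\sum_i\xi_i\Big)^2.$$
The last term is $o_p(v_n)$. The Lindeberg condition implies $\max_iw_i(\mu_i-g_i)^2=o_p(v_n)$. The martingale $\sum_i(\tau_i-\tau)\xi_i$ therefore has conditional variance at most $T_n\cdot o_p(v_n)$, and by Lenglart's inequality it is $o_p(v_n+T_n)$. The display thus equals $(v_n+T_n)(1+o_p(1))$.

Finally, $s_i(y_i-\bar f_i)$ differs from $\tau_i+\xi_i$ by $s_i(g_i-\bar f_i)$. By Jensen's inequality and (6), these differences have expected sum of squares at most $D(g)=o(v_n)$. Centering is a contraction, so the triangle inequality completes the proof. ∎

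**Proof of Theorem 3.** Let $W_i=s_i'(y_i-f_i)$, so that $|W_i|\le b$. By (7),
$$\mathbb E[W_i\mid\mathcal G_{i-1}]=\frac{\mathbf 1\{\ell_i=*\}\,\tau_i}{1-\bar a_i},$$
which is $\mathcal G_0$-measurable. Condition backward in $i$, and then use independence of the labels. This gives
$$\mathbb E\prod_i(1+\zeta W_i)=\prod_i(1+\zeta\tau_i)\le e^{\zeta n\tau}.$$
For $|x|\le\zeta b$, we have $\log(1+x)\ge x-x^2/(2(1-\zeta b))$. Also, $\mathbb E[\sum_iW_i\mid\mathcal D]=n\hat\tau_{\mathrm R}$ and $\mathbb E[\sum_iW_i^2\mid\mathcal D]=Q$. Conditional Jensen's inequality yields
$$\mathbb E\exp\Big(\zeta n(\hat\tau_{\mathrm R}-\tau)-\frac{\zeta^2Q}{2(1-\zeta b)}\Big)\le1.$$
The same argument applies to $-W_i$. Markov's inequality and a union bound finish the proof. ∎

### B.2. Proof of Theorem 4

Call a statistic *null* if its mean is zero for all admissible rules and all potential outcomes. If $\hat\tau$ is universally unbiased, then $U=n\hat\tau-\sum_is_iy_i$ is null.

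*Step 1: Representation.* We show by induction on $n$ that every null statistic has the form
$$U=\sum_{i=1}^ns_i\sum_{S\subseteq\{i+1,\dots,n\}}\frac{c_{i,S}(\mathcal H_i,d_S,y_S)}{\prod_{j\in S}q_j},\tag{8}$$
where $c_{i,S}$ vanishes whenever $y_j=0$ for some $j\in S$. The case $n=0$ is trivial. The argument applies with or without floors.

Write $U=U(h,p_n,d_n,y_n)$, where $h$ is the record of the first $n-1$ units. Every admissible record has positive probability under some non-adaptive rule and some potential outcomes. Changing $p_n$ only after the record $h$ shows that
$$M(h,y,y')=p\,U(h,p,1,y)+(1-p)\,U(h,p,0,y')$$
does not depend on the admissible value $p$. For each $(y,y')$, the function $M(\cdot,y,y')$ is null for $n-1$ units. So are
$$A(h)=M(h,0,0),\qquad N(h,1,y)=M(h,y,0)-A(h),\qquad N(h,0,y)=M(h,0,y)-A(h).$$
The definition of $M$ gives
$$U(h,p_n,d_n,y_n)-U(h,p_n,d_n,0)=N(h,d_n,y_n)/q_n.$$
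The difference $U(h,p_n,d_n,0)-A(h)$ has mean zero over $d_n$, so it equals $s_nc(h,p_n)$ for some function $c$. Hence
$$U=A(h)+\frac{N(h,d_n,y_n)}{q_n}+s_nc(h,p_n).\tag{9}$$
Apply the induction hypothesis to $A$ and to each $N(\cdot,d,y)$, using the zero representation for $N(\cdot,d,0)=0$. This proves (8).

*Step 2: Part (a).* Define
$$f_i=-\sum_S\frac{c_{i,S}(\mathcal H_i,d_S,y_S)}{\prod_{j\in S}a_j(d_j)},$$
where $S$ ranges over subsets of the kept units after $i$. This is a function of $(\mathcal H_i,\mathcal R_{-i})$. Given $\mathcal D$, all of $S$ is kept with probability $\prod_{j\in S}a_j/q_j$. By (8), the resulting replay estimator equals $\hat\tau$. The converse is Theorem 1.

*Step 3: Part (b).* With carryover, the potential outcomes of unit $n$ can also be changed only after the record $h$. Hence $M(h,y,y')$ does not depend on $(y,y')$, and $N=0$ in (9). Induction gives $U=\sum_is_ic_i(\mathcal H_i)$, so $\hat\tau$ is predictable. Conversely, the error of a predictable estimator remains a martingale under carryover.

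*Step 4: Part (c).* Suppose that some $c_{i,S}$ with $|S|\ge2$ is nonzero, and choose $i$ minimal. Let $c^*\ne0$ be its value at $(\mathcal H_i^*,d_S^*,y_S^*)$.

Use the non-adaptive rule that has the probabilities in $\mathcal H_i^*$ up to unit $i$, gives each $j\in S$ the treatment $d_j^*$ with probability $\delta$, and uses fair coins elsewhere. Let $E$ be the event that the first $i-1$ assignments agree with $\mathcal H_i^*$ and that $d_i=1$.

For $T\subseteq S$, define potential outcomes that agree with $\mathcal H_i^*$ before $i$, have $y_j^{(d_j^*)}=y_j^*$ for $j\in T$, and are otherwise zero. Let $U_T$ be $U$ under these outcomes, viewed as a function of the assignments. Set
$$\tilde U=\sum_{T\subseteq S}(-1)^{|S\setminus T|}U_T.$$
This sum vanishes unless $d_S=d_S^*$, an event of probability $\delta^{|S|}$. The variance assumption and (1) give $\mathbb EU_T^2=O(1/\delta)$. By Cauchy–Schwarz,
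$$\mathbb E[\tilde U\mathbf 1_E]=O\big(\delta^{(|S|-1)/2}\big)\to0\qquad\text{as }\delta\to0.$$

Now compute the same quantity from (8). Terms with first index above $i$ have conditional mean zero given $E$. Terms with first index below $i$ involve at most one unit of $S$, so they cancel in the alternating sum. A term $(i,S')$ vanishes if $S'\not\subseteq S$ and cancels if $S'\subsetneq S$. The remaining term gives $\mathbb E[\tilde U\mathbf 1_E]=\mathbb P(E)c^*/p_i$. This is nonzero and does not depend on $\delta$, a contradiction. ∎

### B.3. Proof of Theorem 5

**Part (a).** Normalize $\mathbf X^\top\mathbf X=\mathbf I$. Let $a=2K\kappa\log(1/\kappa)$, $\rho=a/m$, and $B=\infty$. Choose $\kappa_0$ so that $\rho\le1/2$. Note that $e^{-a/\kappa}\le\sigma^2$. Expectations now include the errors.

*Step 1: The learner.* Fix an arm $d$ and drop its superscript. Given a full vector of labels, compute $\hat{\mathbf b}$ from the kept units of that arm as in Lemma 3, with $\eta=1$. We have
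$$\|(\mathbf I-\mathbf H)\mathbf y\|^2+\|\mathbf X^\top\mathbf y-\boldsymbol\beta\|^2=\sigma^2\|\boldsymbol\varepsilon\|^2,\qquad \mathbb E\|\mathbf y\|^2\le2n.$$
Lemma 3 therefore gives
$$\mathbb E\|\hat{\mathbf b}-\boldsymbol\beta\|^2\le2\sigma^2n+4ne^{-a/\kappa}\le6\sigma^2n.$$

Next run recursive ridge regression, in arrival order, on the units with $I_j=\mathbf 1\{\ell_j=*,\,d_j=d\}=1$. Start at $\mathbf b_1=\hat{\mathbf b}$ and $\mathbf A_1=\kappa\mathbf I$, and set
$$\mathbf A_{j+1}=\mathbf A_j+I_j\mathbf x_j\mathbf x_j^\top,\qquad\mathbf b_{j+1}=\mathbf b_j+I_j\mathbf A_{j+1}^{-1}\mathbf x_j(y_j-\mathbf x_j^\top\mathbf b_j).$$
The prediction of $y_i^{(d)}$ is $\mathbf x_i^\top\mathbf b_i$, computed with $\ell_i$ set to $*$. It depends only on $(\mathcal H_i,\mathcal R_{-i})$ and the seed. The learner combines the two arms with weights $1-p_i$ and $p_i$.

*Step 2: Prediction error.* Let $\delta_j=\mathbf x_j^\top(\mathbf b_j-\boldsymbol\beta)$, let $h_j=\mathbf x_j^\top\mathbf A_j^{-1}\mathbf x_j\le1$, and let $V_j=(\mathbf b_j-\boldsymbol\beta)^\top\mathbf A_j(\mathbf b_j-\boldsymbol\beta)$. Expanding the update gives the standard identity (see Azoury and Warmuth, 2001)
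$$V_{j+1}-V_j=I_j\Big(\sigma^2\varepsilon_j^2-\frac{(\sigma\varepsilon_j-\delta_j)^2}{1+h_j}\Big).$$
The error $\varepsilon_j$ is independent of $(I_j,I_j\delta_j,h_j)$, because $\hat{\mathbf b}$ does not use unit $j$ when $I_j=1$. Moreover,
$$\sum_j\frac{I_jh_j}{1+h_j}\le\sum_jI_j\log(1+h_j)=\log\frac{\det\mathbf A_{n+1}}{\det\mathbf A_1}\le k\log(1+1/\kappa).$$
Sum the identity, take expectations, and use $V_{n+1}\ge0$ and $k\le n\kappa$. This gives
$$\sum_j\mathbb E[I_j\delta_j^2]\le2\sigma^2n\kappa\big(\log(1+1/\kappa)+6\big).$$

On $\{I_i=1\}$, the learner's error for unit $i$ in arm $d$ equals $\delta_i$. Given $\mathcal K_i$ and the potential outcomes, that error is fixed and $\{I_i=1\}$ has probability $q_i(d)-a\ge m/2$. Together with (5), this yields
$$\sum_i\mathbb E\big[w_i(f_i-g_i^\circ)^2\big]\le\frac8{m^2}\sigma^2n\kappa\big(\log(1+1/\kappa)+6\big)=:D^\circ.$$

*Step 3: Conclusion.* The errors of unit $i$ are independent of $(p_i,f_i)$. Hence
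$$\sum_i\mathbb E[w_i(\mu_i-f_i)^2]\le V^\circ+D^\circ,\qquad V^\circ=\sum_i\mathbb E[w_i(\mu_i-g_i^\circ)^2]\le\frac{2\sigma^2n}m.$$
By (1) and (4), the excess is at most $2\rho V^\circ+2D^\circ$, which is at most $C\sigma^2n\kappa\log(1/\kappa)$.

**Part (b).** Let $G=1/\kappa$. The $t$th member of group $r$ is unit $(t-1)k+r$. Take $y_i^{(0)}=0$. For $i$ in group $r$, take $y_i^{(1)}=\beta_r+\sigma\varepsilon_i$, with standard normal errors and $|\beta_r|\le\sigma$.

Write $\mathcal E=\mathcal E(\hat\tau)=\sigma^2k\Lambda$. We may assume $\Lambda\le\log G$, since otherwise the claim holds. For fixed $\boldsymbol\beta$, the statistic $U=n(\hat\tau-\hat\tau(g^\circ))$ is null.

*Step 1: The excess under rules that ignore outcomes.* We have
$$n(\hat\tau(g^\circ)-\tau)=\sigma\sum_i\Big(\frac{1-p_i}{p_i}-\frac{1-d_i}{p_i}\Big)\varepsilon_i.$$
If the rule depends only on past assignments, then assignments are independent of errors. When $d_i=0$, $U$ does not depend on $\varepsilon_i$. The excess under such a rule is therefore
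$$\mathbb EU^2+2\sigma\sum_i\mathbb E\Big[U\,\frac{1-p_i}{p_i}\,\varepsilon_i\Big]\le\mathcal E.\tag{10}$$
Since $U$ is null, $\mathbb E[U\varepsilon_i]=0$ under every admissible rule. In particular, $\mathbb EU^2\le\mathcal E$ under fair coins. From here on, $\mathbb E$ refers to fair coins.

*Step 2: Adaptivity limits the use of later errors.* Let $L_j=(3^j-1)/2$, and consider $j\ge1$ with $L_j\le G$. Let $\psi_{rj}$ be the sign of the sum of the $z_i$ over members $L_{j-1}+1,\dots,L_j$ of group $r$. These blocks are disjoint and have odd size $3^{j-1}$, so the $\psi_{rj}$ are independent fair signs. Let $S^-_{rj}$ be the sum of the errors of the first $L_j$ members of group $r$, and let $S^+_{rj}$ be the sum over its remaining members.

Fix $j$. Consider the rule that uses fair coins for the first $kL_j$ units. Afterward it treats members of group $r$ with probability $m$ if $\psi_{rj}=1$, and with probability $1/2$ otherwise. For these later units,
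$$\frac{1-p_i}{p_i}=1+\nu\,\frac{1+\psi_{rj}}2,\qquad\nu=\frac{1-2m}m>0.$$
By Lemma 2, the expectation of $U\psi_{rj}S^+_{rj}$ is the same under this rule as under fair coins. Apply (10) to this rule and to the rule with all signs reversed. We obtain
$$\Big|\sum_r\mathbb E[U\psi_{rj}S^+_{rj}]\Big|\le\frac{\mathcal E}{\sigma\nu}.\tag{11}$$

*Step 3: Integration by parts.* As in the van Trees argument (Gill and Levit, 1995), draw the $\beta_r$ independently from the density $\sigma^{-1}\cos^2(\pi\beta/(2\sigma))$ on $[-\sigma,\sigma]$. Its score $J_r$ has second moment $\pi^2/\sigma^2$. Inequality (11) and the bound $\mathbb EU^2\le\mathcal E$ remain valid after averaging over $\boldsymbol\beta$.

Hold the assignments and potential outcomes fixed. Then $U$ is affine in $\beta_r$, with slope $Z_r$, the sum of the $z_i$ over group $r$. The joint density of $\boldsymbol\beta$ and the outcomes has score $J_r+(S^-_{rj}+S^+_{rj})/\sigma$ in $\beta_r$, and it vanishes at $\beta_r=\pm\sigma$. Integration by parts gives
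$$\mathbb E\big[U\psi_{rj}(\sigma J_r+S^-_{rj}+S^+_{rj})\big]=-\sigma\,\mathbb E[\psi_{rj}Z_r]\le-\sigma\sqrt{L_j/3}.\tag{12}$$
The last step is Khintchine's inequality: a sum of $N$ fair signs has mean absolute value at least $\sqrt{N/2}$. By Cauchy–Schwarz and independence of the signs,
$$\Big|\sum_r\mathbb E[U\psi_{rj}\sigma J_r]\Big|\le\pi\sqrt{k\mathcal E}.\tag{13}$$

*Step 4: Summing over scales.* The variables $e_j=(kL_j)^{-1/2}\sum_r\psi_{rj}S^-_{rj}$ are orthonormal. By (11)–(13),
$$-\mathbb E[Ue_j]\ge\sigma\sqrt k\Big(\frac1{\sqrt3}-\frac{\pi\sqrt\Lambda+\Lambda/\nu}{\sqrt{L_j}}\Big).$$
Let $G$ be large enough in terms of $m$. Since $\Lambda\le\log G$, the bracket is at least $1/2$ whenever $\sqrt G\le L_j\le G$. There are at least $(\log G)/3$ such indices. Bessel's inequality gives
$$\mathcal E\ge\mathbb EU^2\ge\tfrac1{12}\sigma^2k\log G,$$
and $k=n\kappa$.

**Part (c).** Use fair coins, zero errors, and $y_i^{(0)}=0$. Let the $\beta_r$ be independent fair signs. The oracle variance is zero. The history of the first member of group $r$ is independent of $\beta_r$, so this unit contributes at least $4\,\mathbb E(\beta_r/2)^2=1$ to the sum in (1). Summing over groups gives $\mathcal E\ge k$. ∎

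### B.4. Proof of Theorem 6

We use the polynomial construction of Shamir (1979). Take a finite field of characteristic two with at least $n$ elements, and distinct points $t_1,\dots,t_n$ in it. Map the field injectively, by $\phi$, onto a symmetric set of real numbers with absolute values in $[1-1/n,1]$. Let $N=\lceil\gamma n\rceil$. The set $\mathcal C_n$ consists of the outcomes
$$y_i^{(0)}=0,\qquad y_i^{(1)}=\phi(P(t_i)),$$
where $P$ is a polynomial of degree less than $N$. Any $N$ treated outcomes determine $P$. If $P$ is uniformly distributed, any $N$ of them are independent, with mean zero and a common variance $v\to1$.

**Part (a).** We may assume $\theta^*>0$. Fix $\theta\in(0,\theta^*)$, let $T=\lfloor\theta n\rfloor$, and draw $P$ uniformly. Let $\mathbb E'$ refer to the rule with $p_i=1/2$ for $i\le T$ and $p_i=m$ afterward. Since $\theta/2+(1-\theta)m<\gamma$, the event $E=\{\sum_id_i\ge N\}$ has exponentially small probability under this rule. Put $F=n\hat\tau$ and
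$$A=\sum_{i\le T}y_i^{(1)},\qquad W=\sum_{i\le T}(1-d_i)y_i^{(1)},\qquad Z=A-2W=\sum_{i\le T}z_iy_i^{(1)}.$$

Unbiasedness and pairwise independence give $\mathbb E'[FA]=Tv$. Outside $E$, each unobserved treated outcome is independent of the observed ones, so $\mathbb E'[W\mid\mathcal D]=0$. Consequently,
$$|\mathbb E'[FW]|\le n\,(\mathbb E'F^2)^{1/2}\,\mathbb P'(E)^{1/2}\to0,$$
and $\mathbb E'[FZ]=Tv+o(1)$.

The variable $Z$ depends only on the potential outcomes and the first $T$ assignments. By Lemma 2, $\mathbb E[FZ]=Tv+o(1)$ under fair coins as well. Under fair coins, $Z$ has conditional mean zero given $P$, and $\mathbb EZ^2=Tv$. Cauchy–Schwarz gives
$$\mathbb E(F-n\tau)^2\ge\frac{(Tv+o(1))^2}{Tv}.$$
Thus $\liminf R_n\ge\theta$. Let $\theta\uparrow\theta^*$.

**Part (b).** We may assume $\theta=\theta^*+\epsilon<1$. Choose $\rho<1$ such that $\theta/2+(1-\theta)\rho m>\gamma$.

For $i\le\theta n$, let $f_i=0$. For $i>\theta n$, interpolate $P$ from the treated outcomes in $(\mathcal H_i,\mathcal R_{-i})$ and let $f_i=(1-p_i)\phi(P(t_i))$. Return zero if fewer than $N$ treated outcomes are available, or if they match no element of $\mathcal C_n$.

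Under fair coins, Lemma 1 shows that the number available is a sum of independent indicators with mean $(i-1)/2+(n-i)\rho m$. By Hoeffding's inequality, interpolation fails with exponentially small probability, uniformly over $i>\theta n$ and $\mathcal C_n$. Hence $D(g)$ is exponentially small for the benchmark $g_i=\mu_i\mathbf 1\{i>\theta n\}$. By (1), $n\operatorname{Var}(\hat\tau(g))\le\theta$. The claim follows from (3).

**Part (c).** Draw $P$ uniformly and use fair coins. If fewer than $N$ units have been treated before $i$, then $y_i^{(1)}$ is conditionally independent of the observed outcomes. By (1), a predictable estimator has
$$R_n\ge\frac vn\sum_{i=1}^n\mathbb P\Big(\sum_{j<i}d_j<N\Big)\to2\gamma.$$

The ordinary leave-one-out estimator interpolates from all other treated units and predicts zero when this fails. On $\mathcal C_n$, its error is bounded, and it is zero whenever more than $N$ units are treated. Since $\gamma<1/2$, its variance is exponentially small. ∎
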